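# On the Smallest Counterexamples to Abstract Linear Programming Duality

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note asks how large a linear program must be before the duality theorem can fail, in the algebraic setting of Hoffman [5]. There the constants lie in a partially ordered semiring $S$, which need not have a zero or an identity, and the variables range over a subset $P$. Hoffman's Problem A is to find the systems $(S,P)$ in which max = min. He proved that Boolean algebras and the min-plus integers are among them. Further positive results are known for ordered division rings [1] and for extremal algebras [2], [9]. Known failures are small: Chih [3] showed that a totally ordered ring with identity which is not a division ring already has a $1\times1$ counterexample. One might therefore hope to settle Problem A by testing small programs.

We show that this is impossible. Let $F(p)$ be the least $N$ such that, whenever $|P|=p$ and duality fails, it fails for a program with at most $N$ rows and $N$ columns. Our results are these.

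(i) For $p\ge4$,
$$\big((p-1)!\big)^{p-1}\le F(p)<p^{p^2}+p .$$
Thus $\log F(p)\sim p^2\log p$. The systems giving the lower bound are finite and noncommutative, with $P\ne S$.

(ii) Suppose that multiplication is commutative and $P=S$, as in all of Hoffman's examples. The smallest counterexample can still have more than $2^r$ columns when $S$ has only $O(r^3)$ elements.

(iii) For finite commutative systems with $P=S$, given by their tables, deciding whether duality holds is $\Pi_2^p$-hard.

The lower bounds are the purpose of the note, and we know of no earlier ones. The upper bound in (i), which shows that the first example is asymptotically best possible, adapts the proof of Shelah's cube lemma [6] (see also [4]). Our examples satisfy all of Hoffman's postulates, but they have no additive or multiplicative identity. We claim no lower bound when identities are required.

## 2. Abstract Formulation and an Upper Bound

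A *system* is a set $S$ with an associative and commutative addition, an associative multiplication distributing over it on both sides, a partial order, and a subset $P$. It is required that $a\le b$ imply $s+a\le s+b$ for $s\in S$, and imply $xa\le xb$ and $ax\le bx$ for $x\in P$.

A *program* consists of an $m\times n$ matrix $A$ and vectors $b\in S^m$, $c\in S^n$, all with entries in $S$. Vectors $x\in P^n$ and $y\in P^m$ are *feasible* if, respectively,
$$Ax\le b,\qquad yA\ge c. \tag{2.1}$$
We say that $x$ satisfies or violates a row, and that $y$ satisfies or violates a column. For feasible vectors we have [5]
$$cx\le yAx\le yb. \tag{2.2}$$
The program has a *gap* if feasible $x$ and $y$ exist, but $cx\ne yb$ for every such pair. By (2.2), duality in Hoffman's sense holds exactly when no program has a gap.

**Theorem 2.1:** Let $|P|=p\ge2$, with $S$ finite or infinite. If duality fails, then some program with $m,n<p^{p^2}+p$ has a gap.

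Proof: Take a program with a gap and with $m+n$ least, and fix feasible $x^0,y^0$.

Suppose $y^0_i=y^0_k$, where $i\ne k$. Replace rows $i$ and $k$, including their right-hand sides, by their sum. Both problems remain feasible, so the new program has two feasible vectors of equal value. Its dual vector, with one coordinate repeated, is feasible for the old program. Hence there is an $x^{ik}\in P^n$ which satisfies the sum of rows $i,k$ and every other row, and $cx^{ik}$ is the value of a feasible $y$.

Likewise, if $x_j^0=x_l^0$, there is a $y^{jl}\in P^m$ which satisfies the sum of columns $j,l$ and every other column, and $y^{jl}b$ is the value of a feasible $x$.

We cannot have both
$$x^{ik}_j=x^{ik}_l\quad\text{and}\quad y^{jl}_i=y^{jl}_k. \tag{2.3}$$
Otherwise these vectors would be feasible for the program in which both additions are made, giving $cx^{ik}\le y^{jl}b$. Then $yb\le cx$ for some feasible pair of the old program, and there would be no gap.

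If $m>p^2$, choose $p+1$ rows on which $y^0$ is constant. If also $n>p^{1+\binom{p+1}2}$, then two columns $j,l$ agree in $x^0$ and in all the $x^{ik}$ belonging to these rows. But $y^{jl}$ agrees on two of these rows, which gives (2.3). So $n\le p^{1+\binom{p+1}2}\le p^{p^2}$.

Now let $m\le p^2$. No $y^{jl}$ is feasible, so the set of columns it violates is $\{j\}$, $\{l\}$ or $\{j,l\}$. Consider a class of $s$ columns on which $x^0$ is constant, and suppose $t$ of them never occur as such a singleton. At least $s-t+\binom t2\ge s-1$ different sets then occur within the class. There are at most $p$ classes, and $y^0$ violates nothing. Hence $n-p\le p^m-1$.

The bound on $m$ follows by reversing the order and the multiplication and transposing. ∎

The examples below leave two questions open.

A. What is the best bound in terms of $q=|S|$? Theorems 2.1 and 3.3 place it between $2^{\Omega(q^{1/3})}$ and $q^{q^2}+q$.

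B. What is the exact complexity of Problem A for finite systems?

## 3. Examples of Sets $S$ in Which Duality Fails Only for Large Programs

Both examples are assembled in the same way. Take disjoint commutative semigroups, called *parts*, each with a partial order compatible with its addition. A part is ordered by equality unless we say otherwise. For certain ordered pairs $(U,W)$ of parts, give a product from $U\times W$ into one part, additive and order-preserving in each factor. Adjoin an element $\infty$, comparable only to itself, and let all other sums and products equal $\infty$. Different parts are incomparable. Suppose that

(3.1) multiplication is associative;

(3.2) for fixed $U$, the given products $UW$ lie in different parts for different $W$, and the same is true of the products $WU$.

Then we obtain a system for any choice of $P$. The only postulate needing comment is distributivity over $w+w'$, with $w,w'$ in different parts. There both sides are $\infty$, by (3.2).

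If a program over such a system has a gap and $x,y$ are feasible, then no term $y_ia_{ij}x_j$ is $\infty$. Otherwise (2.2) would give $cx=\infty=yb$.

We write $[\,\cdot\,]$ for the truth value, 0 or 1, of a statement.

**Example 1:** Let $k\ge3$, and let $P=\{0,1,\dots,k\}$ be a set of *labels*. Let $R=\{1,\dots,k\}^2$. The points of $R$ with first coordinate $i$ form the $i$th *block*. A subset of $R$ is *crowded* if it contains two points of one block.

A *labeling* is a map from a subset of $R$ to $P$. It *repeats* if it gives the same nonzero label to two points of one block. Let $o$ be the empty labeling, and let $\lambda^0$ give each point of $R$ the number of its block.

Add labelings by taking their union when the domains are disjoint. Otherwise the sum is an absorbing element $\omega$. Now identify a labeling of all of $R$ with
$$\mathsf{lo}\ \text{ if it does not repeat},\qquad \mathsf{hi}\ \text{ if it is }\lambda^0,\qquad \omega\ \text{ otherwise}.$$
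This respects addition, since adding anything but $o$ to such a labeling gives $\omega$. Call the resulting semigroup $L$, and order it by the single relation $\mathsf{lo}<\mathsf{hi}$.

There are five parts. Each of the first four has its own absorbing element $\omega$.

- $\mathcal A$ has elements of three kinds. Kind 1 consists of the nonempty sets $E\subseteq R$, added by disjoint union, with sum $\omega$ if they overlap. Kind 2 consists of the sets $P$ and $P\setminus\{v\}$ for $v\ne0$. Kind 3 consists of $\emptyset$ and $P\setminus\{0\}$. Within kind 2 or 3, addition is union. Elements of different kinds have sum $\omega$.

- $\mathcal C$ also has three kinds. Kind 1 is $L$. Kinds 2 and 3 are copies of $\{0,1\}$ under $\vee$. In kind 2 we put $0<1$, while kind 3 is ordered by equality. Elements of different kinds have sum $\omega$.

- $\mathcal B$ consists of $\omega$ and the pairs $(E,\varepsilon)$ with $E\subseteq R$ and $\varepsilon\in\{0,1\}$, added by disjoint union and $\vee$. We identify $(E,0)$ with $(E,1)$ when $E$ is crowded.

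- $\mathcal V$ is $L\times(\{0,1\},\vee)$, with the identifications
$$(\lambda,0)=(\lambda,1)\ \text{ if $\lambda$ repeats or is $\mathsf{hi}$ or $\omega$},\qquad (\mathsf{lo},1)=(\mathsf{hi},0).$$
 We write $\omega$ for $(\omega,0)$. Put $u\le v$ if $v=u$ or $v=u+(o,1)$. This is a compatible partial order, because $(o,1)$ is idempotent.

- $\mathcal Q\supset P$ consists of the nonempty formal sums of labels, with multiplicities above 2 reduced to 2.

The identifications in $\mathcal B$ and $\mathcal V$ respect addition. Indeed, a set containing a crowded set is crowded; adding to a repeating labeling gives a repeating labeling, $\mathsf{hi}$ or $\omega$; and $\mathsf{lo}+\lambda=\mathsf{hi}+\lambda=\omega$ for $\lambda\neq o$.

The products are $\mathcal Q\mathcal A\to\mathcal C$, $\mathcal Q\mathcal B\to\mathcal V$, $\mathcal A\mathcal Q\to\mathcal B$ and $\mathcal C\mathcal Q\to\mathcal V$. For a label $y$, let $yE$ be the labeling with constant value $y$ on $E$. For $Z\in\mathcal A$ of kind 2 or 3, let $yZ=[y\in Z]$, of the same kind. Let
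$$y(E,\varepsilon)=\big(yE,\ [\varepsilon=1\text{ and }y\ne0]\big).$$
This is well defined, since $yE$ repeats or is $\omega$ when $E$ is crowded and $y\ne0$. On the right, labels act as follows.

| label $x$ | kind accepted | on $\mathcal A$ | on $\mathcal C$ |
|---|---|---|---|
| 1 | 1 | $E\mapsto(E,0)$ | $\lambda\mapsto(\lambda,0)$ |
| 2 | 2 | $Z\mapsto(\emptyset,0)$ | $t\mapsto(o,0)$ |
| 3 | 3 | $Z\mapsto(\emptyset,0)$ | $t\mapsto(o,0)$ |
| 0 | 3 | $Z\mapsto(\emptyset,[Z\ne\emptyset])$ | $t\mapsto(o,t)$ |

Every other product with a label, among the four given types, is $\omega$. Each of these maps is additive and order-preserving, and the table gives $y(ax)=(ya)x$. Since $s+s=s+s+s$ in $\mathcal B$, $\mathcal C$ and $\mathcal V$, the products extend additively to $\mathcal Q$. A triple product is $\infty$ in either bracketing unless its factors lie in $\mathcal Q,\mathcal A,\mathcal Q$, in that order. Thus (3.1) and (3.2) hold, and we have a finite system with $|P|=k+1$.

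A column of kind 2 can exclude only one dual vector. The columns of kind 3 will allow the primal problem to close the gap whenever a row contains two points of $R$.

**Theorem 3.1:** In Example 1, duality fails. Every program with a gap has exactly $k^2$ rows and more than $(k!)^k$ columns.

Proof: Call a labeling of $R$ a *permutation labeling* if it maps each block bijectively onto $\{1,\dots,k\}$. There are $(k!)^k$ of them.

We first exhibit a gap. Take one row for each $\nu\in R$, with $b_\nu=(\{\nu\},0)$, and take the following columns:

- one column of kind 1, with entries $\{\nu\}$ and cost $\mathsf{lo}$;
- for each permutation labeling $\pi$, a column of kind 2, with entries $P\setminus\{\pi(\nu)\}$ and cost 1;
- for each $\nu$, a column of kind 3, with entry $P\setminus\{0\}$ in row $\nu$, entries $\emptyset$ elsewhere, and cost 1.

The only feasible $x$ gives each column the number of its kind. (The label 0 is excluded because no $\{\nu\}$ is crowded.) Its value is $(\mathsf{lo},0)$.

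A feasible $y$ has no zero coordinate, by the columns of kind 3. By the first column, it is then a permutation labeling or $\lambda^0$. The columns of kind 2 exclude the permutation labelings and admit $\lambda^0$. So the only dual value is $(\mathsf{hi},0)$, and there is a gap.

Now take any program with a gap, and let $x,y$ be feasible. No term is $\infty$, so $a_{ij}\in\mathcal A$, $b_i\in\mathcal B$ and $c_j\in\mathcal C$. Since $\mathcal B$ is ordered by equality, $Ax=b$, and therefore
$$y'b=\sum_j (y'A)_j\,x_j\qquad\text{for all }y'\in P^m. \tag{3.3}$$
As $cx<yb$, neither value is $\omega$. Hence the entries and the cost of column $j$ are all of the kind that $x_j$ accepts.

If $y'$ satisfies a column $j$ of kind 2 or 3, then $(y'A)_jx_j=c_jx_j$. Applying this to $y$, we see that some column of kind 1, say the first, has $c_1=\mathsf{lo}$ and $(yA)_1=\mathsf{hi}$. A second column of kind 1 would make $yb=\omega$, so there is none.

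It follows that the sets $E_i=a_{i1}$ partition $R$, that each lies within a block, and that $y_i$ is the number of that block. In particular, no $y_i$ is 0. The remaining columns contribute $(o,0)$ to both values, since $(o,1)$ would make the values equal. Thus
$$cx=(\mathsf{lo},0),\qquad yb=(\mathsf{hi},0).$$

Call $y'\in P^m$ *admissible* if the labeling equal to $y'_i$ on each $E_i$ does not repeat. Such a vector satisfies the first column with equality. If it satisfied all the others, (3.3) would give $y'b=cx$. Hence

(3.4) every admissible vector violates a column of kind 2 or 3.

A column of kind 3 has cost $(yA)_j$, which is 1 exactly when the column has a nonempty entry. So $y'$ violates it exactly when it has nonempty entries and $y'$ vanishes in all the rows containing them.

Suppose some $E_i$ has more than one point, and so is crowded. Put $y'_i=0$ when $E_i$ is crowded. When $E_i$ is a single point, let $y'_i$ be its second coordinate. Then $y'$ is admissible. It satisfies every column of kind 2, because it has a zero coordinate and every set of kind 2 contains 0.

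By (3.4), some column $j$ of kind 3 has cost 1 and has all its nonempty entries in crowded rows. Change $x_j$ to 0. This does not change $Ax$, by the identification in $\mathcal B$. But it changes $cx$ to $(\mathsf{lo},1)=yb$, a contradiction.

Therefore every $E_i$ is a single point, and $m=k^2$. Each permutation labeling is now an admissible vector without zeros. It satisfies the columns of kind 3, so it violates one of kind 2. But $y'$ violates a column $j$ of kind 2 only if $y'_i\notin a_{ij}$ for every $i$, and this condition determines $y'$. There are thus at least $(k!)^k$ columns of kind 2. ∎

Theorems 2.1 and 3.1, with Stirling's formula, prove (i).

**Example 2:** We now arrange that multiplication is commutative and $P=S$. The data are:

- an integer $r\ge2$;
- a finite set $G$, with a map $\ell:G\to\{1,\dots,r\}$;
- a finite set $H$;
- for each $g\in G$ and $h\in H$, a nonempty family $\Lambda_{gh}$ of subsets of $\{0,1\}$, closed under union.

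A *formula* consists of elements $g_1,\dots,g_r$ with $\ell(g_i)=i$, and a finite list of *clauses* $(h;M_1,\dots,M_r)$ with $M_i\in\Lambda_{g_ih}$. A vector $z\in\{0,1\}^r$ satisfies a clause if $z_i\in M_i$ for some $i$. The formula is *satisfiable* if some $z$ satisfies all its clauses.

Choose a prime $\rho$ with $r<\rho\le2r$. Let $K=\{0,1,\dots,r,\top\}$, where $\kappa+\kappa=\kappa$ and the sum of two different elements is $\top$. Let $N=\{1,\dots,r,\omega\}$ be the positive integers with all those above $r$ identified.

For a commutative semigroup $U$, let $U^\#$ be $N\times U$ with all pairs $(\omega,u)$ identified to a single element $\omega$. The first coordinate is called the *weight*.

Obtain $T$ from $(K\times\mathbb Z_\rho)^\#$ by identifying each element $(r,\kappa,w)$ with
$$\mathsf{lo}\ \text{ if }[\kappa\ne\top]=[w=0],\qquad \mathsf{hi}\ \text{ otherwise}. \tag{3.5}$$
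Order $T$ by $\mathsf{lo}<\mathsf{hi}$. The identification and the order respect addition, since adding anything to an element of weight $r$ gives $\omega$.

The parts are disjoint copies of the following semigroups.

- $\mathcal Y_g$ is the set of triples $(u,\kappa,Z)$ with $u\in N$, $\kappa\in K\setminus\{\ell(g)\}$ and $\emptyset\ne Z\subseteq\{0,1,*\}$, subject to one restriction: if $u=1$ and $\kappa=0$, then $Z$ is $\{0\}$ or $\{1\}$. Addition is coordinatewise, with union in the last place. No sum has $u=1$, so the set is closed under addition.
- $\mathcal X=N$, $\ \mathcal A_g=\mathbb Z_\rho^\#$, $\ \mathcal D_g=K^\#$ and $\mathcal C=T$.
- $\mathcal B_g$ is $\mathbb Z_\rho^\#$, and $\mathcal V$ is $T$, each with a neutral element 0 adjoined. This element has weight 0 and is comparable only to itself.
- $\mathcal A_{gh}=\Lambda_{gh}$ under union, and $\mathcal C_h=\{0<1\}$ under $\vee$.
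- $\mathcal X_h$ and $\mathcal D_{gh}$ have one element each.

The products, taken in either order, are as follows.

| factors | part | value |
|---|---|---|
| $(u,\kappa,Z)\in\mathcal Y_g,\ (t,w)\in\mathcal A_g$ | $\mathcal C$ | $(ut,\kappa,uw)$ |
| $\xi\in\mathcal X,\ (t,w)\in\mathcal A_g$ | $\mathcal B_g$ | $(\xi t,\xi w)$ |
| $\xi\in\mathcal X,\ (u,\kappa,Z)\in\mathcal Y_g$ | $\mathcal D_g$ | $(\xi u,\kappa)$ |
| $\xi\in\mathcal X,\ s\in\mathcal C$ | $\mathcal V$ | the sum of $\xi$ copies of $s$ |
| $(u,\kappa,Z)\in\mathcal Y_g,\ (t,w)\in\mathcal B_g$ | $\mathcal V$ | $(ut,\kappa,uw)$ |
| $(u,\kappa)\in\mathcal D_g,\ (t,w)\in\mathcal A_g$ | $\mathcal V$ | $(ut,\kappa,uw)$ |
| $(u,\kappa,Z)\in\mathcal Y_g,\ M\in\mathcal A_{gh}$ | $\mathcal C_h$ | $[Z\text{ meets }M\cup\{*\}]$ |
| $\mathcal X_h,\ \mathcal A_{gh}$ | $\mathcal B_g$ | $0$ |
| $\mathcal X_h,\ \mathcal Y_g$ | $\mathcal D_{gh}$ | its only element |
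| $\mathcal X_h,\ \mathcal C_h$ | $\mathcal V$ | $0$ |
| $\mathcal D_{gh},\ \mathcal A_{gh}$ | $\mathcal V$ | $0$ |

The product of an element of $\mathcal Y_g$ with $0\in\mathcal B_g$ is $0\in\mathcal V$. Apart from this, a product in the first six lines is $\omega$ if a factor has weight $\omega$ or the resulting weight exceeds $r$.

Every line is additive and order-preserving in each factor, and (3.2) can be read from the table. A triple product is $\infty$ except in two cases.

- Its factors come, in some order, from $\mathcal Y_g,\mathcal A_g,\mathcal X$. It is then $(\xi ut,\kappa,\xi uw)$, or $\omega$, in every bracketing. We call it *heavy*.
- Its factors come, in some order, from $\mathcal Y_g,\mathcal A_{gh},\mathcal X_h$. It is then 0 in every bracketing. We call it *null*.

Thus (3.1) holds. Taking $P=S$, we obtain a commutative system with $O(r^3+|G|r^2+|G||H|+|H|)$ elements.

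Since $P=S$, a program may exchange the roles of constants and variables. The coordinate $w$ in (3.5) is there to deal with such programs.

**Theorem 3.2:** In Example 2, duality holds if and only if every formula is satisfiable. A program with a gap has exactly $r$ rows, and it has more columns than the shortest unsatisfiable formula has clauses.

Proof: Suppose first that a formula is unsatisfiable. Take $r$ rows, with $b_i=(1,0)\in\mathcal B_{g_i}$. Take a first column with entries $(1,0)\in\mathcal A_{g_i}$ and cost $\mathsf{lo}\in\mathcal C$. For each clause, take a column with entries $M_i\in\mathcal A_{g_ih}$ and cost $1\in\mathcal C_h$.

The row constraints force $x_1=1\in\mathcal X$, and force $x_j\in\mathcal X_h$ in the other columns. This $x$ is feasible and has value $\mathsf{lo}$. The vector with $y_i=(1,\top,\{*\})\in\mathcal Y_{g_i}$ is feasible and has value $\mathsf{hi}$.

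In any feasible $y$, the first column forces $y_i=(1,\kappa_i,Z_i)\in\mathcal Y_{g_i}$. For $yb=\mathsf{lo}$, the $\kappa_i$ must have a common value other than $\top$. Since $\kappa_i\ne i$ for all $i$, this value is 0. Then $Z_i=\{z_i\}$ for some $z\in\{0,1\}^r$, and $z$ satisfies every clause, which is impossible. So the program has a gap.

Conversely, take any program with a gap, and let $x,y$ be feasible. Every term $y_ia_{ij}x_j$ is heavy or null. All the values in (2.2) therefore lie in $\mathcal V$, so that $cx=\mathsf{lo}$ and $yb=\mathsf{hi}$. In particular, the weights of the terms add up to $r$. Observe that multiplication by $\mathcal X_h$ erases the inequality in $\mathcal C_h$. A strict inequality in (2.2) must thus come from a strict constraint in $\mathcal C$.

*Case 1: $yAx=\mathsf{lo}$.* Some row, say the first, has $(Ax)_1=\mathsf{lo}$ and $b_1=\mathsf{hi}$ in $\mathcal C$. Counting weights, we see that $y_1=1\in\mathcal X$ and that all terms in the other rows are null.

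Each $x_j$ lies in some $\mathcal Y_g$ or $\mathcal A_g$. Hence $(yA)_j$ lies in $\mathcal B_g$ or $\mathcal D_g$, where the order is equality, and so $c=yA$. It follows that any feasible $x'$ with $(Ax')_1=\mathsf{hi}$ has $cx'=yAx'=\mathsf{hi}$. We shall construct such an $x'$, contradicting the gap.

Suppose some $x_j=(t,w)$ lies in $\mathcal A_g$. Every term in column $j$ is then heavy, so $m=1$. The weight of $a_{1j}$ is at most $r$, and so is invertible modulo $\rho$. By changing $w$, we can give the row sum any last coordinate before the identification (3.5). In particular, we can make it $\mathsf{hi}$.

Otherwise, write $x_j=(u_j,\kappa_j,Z_j)$ and $a_{1j}=(t_j,w_j)$ for all $j$.

- If $\sum u_jw_j=0$, replace every $\kappa_j$ by $\top$.
- If $\sum u_jw_j\ne0$, replace every $\kappa_j$ by 0. Replace $Z_j$ by a singleton in $Z_j\cap\{0,1\}$, or by $\{0\}$ if $Z_j=\{*\}$.

In both cases the first row sum becomes $\mathsf{hi}$. In every other row, $a_{ij}x_j$ lies in some $\mathcal C_h$ or $\mathcal D_{gh}$, and does not increase. The new vector is therefore feasible, and Case 1 is impossible.

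*Case 2: $yAx=\mathsf{hi}$.* By the same reasoning, some column, say the first, has $c_1=\mathsf{lo}$ and $(yA)_1=\mathsf{hi}$ in $\mathcal C$. Also $x_1=1$, all terms in the other columns are null, and $Ax=b$. Since there is a gap,

(3.6) no feasible $y'$ has $(y'A)_1=\mathsf{lo}$.

If some $y_i$ lay in an $\mathcal A_g$, then $n=1$, and changing its last coordinate would contradict (3.6). Hence
$$y_i=(u_i,\kappa_i,Z_i)\in\mathcal Y_{g_i},\qquad a_{i1}=(t_i,w_i),\qquad \sum_i u_it_i=r .$$

Consider vectors $y'$ with $y'_i\in\mathcal Y_{g_i}$ for all $i$. A column other than the first has its cost in some $\mathcal D_{gh}$ or $\mathcal C_h$. In the former case, every such $y'$ satisfies it. In the latter, its entries lie in the families $\Lambda_{g_ih}$, and it is satisfied whenever some $y_i'$ has last coordinate $\{*\}$.

If $\sum u_iw_i\ne0$, then $y'_i=(u_i,\top,\{*\})$ contradicts (3.6). So $\sum u_iw_i=0$. If some $l\in\{1,\dots,r\}$ is not among the $\ell(g_i)$, then $y'_i=(u_i,l,\{*\})$ contradicts (3.6). So all $r$ values occur. As $\sum u_it_i=r$, we conclude that $m=r$ and $u_i=t_i=1$. We may number the rows so that $\ell(g_i)=i$.

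Finally, for $z\in\{0,1\}^r$, put $y'_i=(1,0,\{z_i\})$. Then $(y'A)_1=\mathsf{lo}$, so by (3.6) this vector violates a column with cost in some $\mathcal C_h$. That is, $z_i\notin a_{ij}$ for every $i$ in that column. These columns therefore form an unsatisfiable formula. ∎

**Theorem 3.3:**

(a) For every $r\ge2$ there is a commutative system with $P=S$ and $O(r^3)$ elements in which duality fails, but every program with a gap has $r$ rows and more than $2^r$ columns.

(b) It is $\Pi_2^p$-hard to decide, from its tables, whether duality holds in a finite commutative system with $P=S$.

Proof: For (a), take $G=\{1,\dots,r\}$, let $\ell$ be the identity, and let $H$ have one element. Let each $\Lambda_{gh}$ consist of the nonempty subsets of $\{0,1\}$. A clause then excludes at most one vector $z$, and each $z$ is excluded by some clause. So the shortest unsatisfiable formula has $2^r$ clauses, and Theorem 3.2 applies.

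For (b), we use the $\Pi_2^p$-completeness of deciding
$$\forall e\in\{0,1\}^r\ \ \exists z\in\{0,1\}^r\ \ \varphi(e,z), \tag{3.7}$$
where $\varphi$ is in conjunctive normal form [7], [8]. Let $G=\{1,\dots,r\}\times\{0,1\}$, with $\ell(i,\varepsilon)=i$, and let $H$ be the set of clauses of $\varphi$. Let $\Lambda_{(i,\varepsilon),h}$ contain a single set: the set of those $\zeta$ for which the assignment $e_i=\varepsilon$, $z_i=\zeta$ makes a literal of $h$ true.

The formulas of Example 2 are now the lists of clauses taken from $\varphi(e,\cdot)$, for a fixed $e$. By Theorem 3.2, duality holds if and only if (3.7) is true. The tables of $S$ can be written down in polynomial time. ∎

Two consequences bear on the form that an answer to Problem A can take. First, no first-order sentence in $+,\cdot,\le,P$ characterizes duality, even among commutative systems with $P=S$. Duality for $m\times n$ programs is such a sentence, so by compactness a single sentence would reduce duality to finitely many sizes, contrary to (a). Second, by (b), neither the finite systems with duality nor those without it admit certificates checkable in polynomial time, unless NP = coNP.
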